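# Multilevel Outlier-Pursuit Envelope: Convex Regression and Classification with Corrupted Inputs and Outputs

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how robust an estimator can be when its objective must remain convex. Among $m$ convex losses on $\mathbb R^n$, all bounded below, a fraction $\varepsilon$ is arbitrary. The subgradients of the others have second moment at most $\sigma^2$ in every direction. We let each sample displace the parameter, and we penalize the displacements by a matrix norm built from $O(\log n)$ nuclear norms and one group $\ell_1$ norm. This norm depends on $\varepsilon$ and $\sigma$ but not on the data, and the resulting *multilevel outlier-pursuit envelope (MOPE)* is convex for every data set. For linear-model losses, its subgradients lie within $O(\sigma\sqrt{\varepsilon\log n})$ of those of the uncorrupted risk. For general convex losses, the bound is $O(\sigma\sqrt\varepsilon\log n)$.

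The first bound is nearly optimal among models of this type. Let $n$ be large, $n\le\varepsilon m$, and $\varepsilon\le1/75$. Then every data-independent, finite, convex penalty that ignores the sign of each displacement has worst-case bias of order at least $\sigma\min\{1,\sqrt{\varepsilon\log n/\log\log n}\}$. If the penalty is also separable over the samples, the order is at least $\sigma\min\{1,\sqrt\varepsilon\,n^{1/4}\}$.

## I. Introduction

This article aims to quantify the tradeoff between convexity and outlier robustness in high dimension. It has two parts. The first part gives convex formulations of regression and classification for data in which inputs as well as outputs may be corrupted. The second part analyzes the general model behind both formulations and shows that its dependence on the dimension is nearly the best possible for models of its type. We begin with the background.

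### A. Background

Yukawa, Kaneko, Suzuki, and Yamada [1] ask for a regression method that resists huge outliers and is stable under noise, while keeping a convex objective. Their stable outlier-robust regression combines a weakly convex loss with an auxiliary noise variable, and they propose a related formulation for classification. Their regression model corrupts only the outputs. Its convexity condition involves the largest singular value of the input matrix, which one corrupted input can make arbitrarily large.

Convex methods that treat each sample individually have a different weakness. Huber's estimator [2] is the prototype; it can be written with one $\ell_1$-penalized auxiliary variable per sample [3]. In dimension $n$, a typical sample gradient is about $\sqrt n$ times longer than its component in a fixed direction. Outliers of ordinary length can therefore cause a large bias by pointing the same way. See [4] for a polynomial lower bound on the bias of convex M-estimators of a Gaussian mean.

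Spectral algorithms [5], [6] removed this polynomial dependence. By filtering gradients, one attains an error of the optimal order $\sigma\sqrt\varepsilon$ in stochastic convex optimization [7]–[9]. For linear regression, one can also filter the inputs before applying Huber's loss [10], or use a sum-of-squares relaxation under higher-moment assumptions [11]. These methods do not supply a fixed convex objective for general losses. Boudou et al. [12] recently identified an obstruction: a non-affine rule for aggregating the sample gradients cannot preserve monotonicity for all convex losses.

The work closest to ours is by Charikar, Steinhardt, and Valiant [13]. They give each sample its own copy of the parameter, couple the copies through a minimum-trace ellipsoid, and alternate this convex program with outlier removal. We borrow the per-sample copies from them, and the pairing of a nuclear norm with a group $\ell_1$ norm from outlier pursuit [14]. A geometric hierarchy of subspaces, with an accompanying factor $\sqrt{\log n}$, appears in the recursive algorithm of [6].

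### B. Contributions — Part I

*(Q1) Can a fixed convex formulation tolerate corrupted inputs and outputs without a polynomial dependence on the dimension?*

- We introduce the *multilevel outlier-pursuit norm*, a penalty that couples the samples.
- For regression with standard Gaussian inputs and independent, possibly heavy-tailed noise, one convex program has error of order $\sqrt{n/m}+\sqrt{\varepsilon\log n}$ relative to the noise scale. This requires $n/m$ and $\varepsilon\log n$ to be below absolute constants (Proposition 1).
- For hinge-loss classification, we obtain a deterministic guarantee from a second-moment bound on the uncorrupted inputs (Proposition 2).

### C. Contributions — Part II

*(Q2) Does one convexity-preserving construction work for all convex losses?*

- Theorem 1 answers this affirmatively under a second-moment bound on the inlier subgradients. No smoothness or strong convexity is needed. The obstruction of [12] does not apply, because the model evaluates gradients at displaced points.

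*(Q3) Is the remaining dependence on the dimension necessary?*

- Theorem 2 shows that, for linear-model losses and data-independent sign-symmetric penalties, it is necessary up to a factor $\sqrt{\log\log n}$. It also shows that separable penalties incur a polynomial factor.

The table gives the optimal bias for hinge-type losses, in units of $\sigma$ and up to constants, in the regime of Theorem 2. Each entry is to be capped at 1.

| Penalty | Lower bound | Upper bound |
|---|---|---|
| separable | $\sqrt\varepsilon\,n^{1/4}$ | $\sqrt\varepsilon\,n^{1/4}$ (gradient clipping) |
| general | $\sqrt{\varepsilon\log n/\log\log n}$ | $\sqrt{\varepsilon\log n}$ (MOPE) |

Coupling the samples thus raises the tolerable outlier fraction from order $n^{-1/2}$ to order $1/\log n$. To our knowledge, no earlier convex model for general losses avoids a polynomial factor. We do not improve the rate $\sigma\sqrt\varepsilon$ of iterative filtering; Theorem 2 shows that models of the present type cannot attain it.

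### D. Notation and mathematical tools

We write $\|\cdot\|$ for the Euclidean norm of a vector and the spectral norm of a matrix. The Frobenius and nuclear norms are $\|\cdot\|_{\rm F}$ and $\|\cdot\|_{\rm nuc}$. The $i$th row of $U$ is $u_i^\top$, and $U_T$ is the submatrix of rows indexed by $T$. The indicator vector of $T$ is $1_T$. Superscripts $j,l$ on matrices and their rows index levels. We use the standard subdifferential calculus for finite convex functions [15] and the following facts.

- **(T1)** Let $L=P\Sigma R^\top$ be a compact singular value decomposition, and let $W\in\rho\,\partial\|\cdot\|_{\rm nuc}(L)$. Then $\|W\|\le\rho$ and $WR=\rho P$ [16].
- **(T2)** A standard Gaussian $s\times r$ matrix has expected norm at most $\sqrt s+\sqrt r$. It exceeds this bound by more than $u$ with probability at most $e^{-u^2/2}$ [17]. By Jensen's inequality, a matrix of independent random signs has expected norm at most $\sqrt{\pi/2}\,(\sqrt s+\sqrt r)$.
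- **(T3)** Consider $m$ i.i.d. samples and a class of sets of VC dimension $d\ge 1$. With probability at least $1-\delta$, all empirical frequencies are within $C\sqrt{(d+\log(1/\delta))/m}$ of their probabilities [17].

Throughout, $1\le k<m$ bounds the number of outliers, $\sigma>0$, and
$$\varepsilon:=k/m,\qquad c:=\sigma\sqrt m .$$

## II. Two Convex Formulations for Corrupted Data

### A. Envelope models

A *loss* is a convex function $f_i:\mathbb R^n\to\mathbb R$ that is bounded below. It is a *linear-model loss* if $f_i(x)=\varphi_i(a_i^\top x)$ for some $a_i\in\mathbb R^n$ and some convex $\varphi_i:\mathbb R\to\mathbb R$.

**Definition 1 (Envelope).** A *penalty* is a convex function $\Omega:\mathbb R^{m\times n}\to\mathbb R$ that is unchanged when any one row changes sign. It is *separable* if $\Omega(U)=\sum_i\omega_i(u_i)$. The *envelope* of the losses $f_1,\dots,f_m$ is
$$F(x):=\frac1m\inf_{U\in\mathbb R^{m\times n}}\Big[\sum_{i=1}^m f_i(x+u_i)+\Omega(U)\Big].\tag{1}$$

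By convexity and symmetry, setting rows to zero cannot increase $\Omega$, so $\Omega\ge\Omega(O)$. Hence $F$ is finite. It is convex because the bracket in (1) is jointly convex.

Let $\mathcal B$ be the unknown set of outliers, with $|\mathcal B|\le k$, and let $\mathcal G$ be its complement. We want $F$ to have nearly the same slopes as the uncorrupted risk
$$f_{\mathcal G}:=\frac1m\sum_{i\in\mathcal G}f_i .$$
Our assumption at a point $x$ is
$$(\clubsuit)\qquad\sum_{i\in\mathcal G}g_ig_i^\top\preceq m\sigma^2I\quad\text{for every choice of }g_i\in\partial f_i(x).$$

**Remark 1 (A separable penalty).** For linear-model losses, the penalty $b\sum_i\|u_i\|$ clips each sample gradient to length $b$. The outliers then contribute at most $kb$ to the sum of gradients. Under $(\clubsuit)$, at most $nc^2/b^2$ inliers are clipped, which shifts the sum by at most $c^2\sqrt n/b$. Optimizing $b$ bounds the error of the averaged gradient by $2\sigma\sqrt\varepsilon\,n^{1/4}$.

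### B. The multilevel outlier-pursuit norm

**Definition 2 (MOPE).** For $\rho>0$, set
$$J:=\lceil\log_4(2n)\rceil,\qquad b_j:=2^jc/\sqrt k,\qquad\rho_j:=(2J+1-j)\rho,$$
and define
$$\Omega_\rho(U):=\min_{L^1,\dots,L^J\in\mathbb R^{m\times n}}\Bigg[\sum_{j=1}^J\rho_j\|L^j\|_{\rm nuc}+\sum_{i=1}^m\Big(\sum_{j=0}^Jb_j^2\|s_i^j\|^2\Big)^{1/2}\Bigg],\tag{2}$$
where $S^0:=U$ and $S^j:=U-L^1-\dots-L^j$. The MOPE is the envelope (1) with $\Omega=\Omega_\rho$.

The function $\Omega_\rho$ is sublinear, invariant under row sign changes, and at least $b_0\sum_i\|u_i\|$. It is therefore both a norm and a penalty. We use two values of $\rho$:
$$\rho_{\rm lin}:=c\sqrt{32/J},\qquad\rho_{\rm gen}:=4c .$$

The nuclear norms limit how strongly the outliers can pull in any one direction. The group norm creates a threshold below which a sample is not displaced at all. The levels match this threshold to the dimension of the subspace that the outliers occupy.

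### C. Robust regression

Let $y_i=a_i^\top x_\star+\xi_i$. The inputs $a_i$ are i.i.d. standard Gaussian vectors. The noise variables $\xi_i$ are i.i.d., independent of the inputs, and satisfy $\Pr(|\xi_i|\le\gamma/2)\ge1/2$ for some $\gamma>0$. After seeing the data, an adversary replaces at most $k$ pairs $(a_i,y_i)$.

For each observed pair, let $f_i(x):=H_\gamma(y_i-a_i^\top x)$. Here $H_\gamma(r):=\min_v[\,|v|+(r-v)^2/(2\gamma)]$ is Huber's function.

**Proposition 1 (Regression error).** There is an absolute constant $C$ with the following property. Let $\delta\in(0,1)$, $m\ge C(n+\log(1/\delta))$, and $\varepsilon J\le1/C$. Let $F$ be the MOPE with $\sigma=2$ and $\rho=\rho_{\rm lin}$. With probability at least $1-\delta$, $F$ has a minimizer, and every minimizer satisfies
$$\|\hat x-x_\star\|\le C\gamma\Big(\sqrt{\tfrac{n+\log(1/\delta)}m}+\sqrt{\varepsilon J}\Big).$$

*Proof.* See the Appendix, which uses Theorem 1 below. ∎

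### D. Robust classification

For inputs $a_i$ and labels $y_i\in\{\pm1\}$, let $f_i(x):=\max\{0,1-y_ia_i^\top x\}$.

**Proposition 2 (Classification error).** Suppose that $\sum_{i\in\mathcal G}a_ia_i^\top\preceq m\sigma^2I$. Let $F$ be the MOPE with $\rho=\rho_{\rm lin}$. For $\lambda>0$, let $\hat x$ minimize $F+\frac\lambda2\|\cdot\|^2$, and let $x_{\mathcal G}$ minimize $f_{\mathcal G}+\frac\lambda2\|\cdot\|^2$. Then, whatever the inputs and labels in $\mathcal B$,
$$\|\hat x-x_{\mathcal G}\|\le15\sigma\sqrt{\varepsilon J}/\lambda .$$

*Proof.* Condition $(\clubsuit)$ holds everywhere, and $-\lambda\hat x\in\partial F(\hat x)$. By Theorem 1(a), the $\lambda$-strongly convex function $f_{\mathcal G}+\frac\lambda2\|\cdot\|^2$ has a subgradient of norm at most $15\sigma\sqrt{\varepsilon J}$ at $\hat x$. Strong convexity gives the claim. ∎

## III. MOPE Model: Bias Bound, Algorithm, and Optimality

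### A. Bias bound

**Theorem 1 (Bias of MOPE).** Let $f_1,\dots,f_m$ be losses, let $|\mathcal B|\le k$, and suppose that $(\clubsuit)$ holds at $x$. Let $F$ be the MOPE, let $p\in\partial F(x)$, and let $U$ attain the infimum in (1). Let $t$ be the number of inliers with $u_i\ne0$.

**(a)** If $\rho=\rho_{\rm lin}$ and the inlier losses are linear-model losses, then
$$t\le(J/2+1)k,\qquad\operatorname{dist}\big(p,\partial f_{\mathcal G}(x)\big)\le15\,\sigma\sqrt{\varepsilon J}.$$

**(b)** If $\rho=\rho_{\rm gen}$, then, for arbitrary losses,
$$t\le k,\qquad\operatorname{dist}\big(p,\partial f_{\mathcal G}(x)\big)\le15\,\sigma J\sqrt\varepsilon .$$

The proof bounds $t$ by the ranks of the matrices $L^j$, and then bounds these ranks by $t$ and $k$. The first step resembles the usual bound on the support size of the lasso [18].

Substituting (2) into (1) gives a problem that is coercive in $(U,L^1,\dots,L^J)$, so minimizers exist. Fix one that contains the given $U$. Define
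$$T:=\{i\in\mathcal G:u_i\ne0\},\qquad\alpha_i:=\Big(\sum_{j=0}^Jb_j^2\|s_i^j\|^2\Big)^{1/2}.$$
Let $\mathcal V_j\subset\mathbb R^n$ be the row space of $L^j$, and let $d_j:=\dim\mathcal V_j$.

**Lemma 1.** There are matrices $Z^0,\dots,Z^J$ such that the following hold, where $W^j:=\sum_{l\ge j}Z^l$, $W^{J+1}:=O$, and $Z:=W^0$.

1. For all $i$, $-z_i\in\partial f_i(x+u_i)$. Moreover, $mp=-\sum_iz_i$.
2. For all $i$, $\sum_{j=0}^J\|z_i^j\|^2/b_j^2\le1$.
3. For $1\le j\le J$, $\|W^j\|\le\rho_j$ and $\|W^{j+1}\|\le\rho_j-\rho$.
4. For all $i$, $\langle z_i,u_i\rangle\ge\alpha_i$.
5. For $1\le j\le J$ and every unit vector $v\in\mathcal V_j$, the vector $W^jv$ has norm $\rho_j$ and vanishes outside $\mathcal B\cup T$.

*Proof.* Let $\Xi(x,U,L^1,\dots,L^J)$ be the joint objective, whose partial minimum is $mF(x)$. Then $(mp,O,\dots,O)$ is a subgradient of $\Xi$ at the chosen point. Apply the sum and chain rules, and let $Z^j$ be the resulting subgradient of the group term with respect to $S^j$. A subgradient of this term satisfies item 2 and $\sum_j\langle z_i^j,s_i^j\rangle=\alpha_i$.

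The components in $x$ and $U$ give item 1. The component in $L^j$ gives $W^j\in\rho_j\,\partial\|\cdot\|_{\rm nuc}(L^j)$, and item 3 follows from (T1).

Write $L^j=P_j\Sigma_jR_j^\top$ as in (T1). Then $W^j(L^j)^\top=\rho_jP_j\Sigma_jP_j^\top$. Using $U=S^j+L^1+\dots+L^j$ for each $j$, we obtain
$$\langle z_i,u_i\rangle=\sum_{j=0}^J\langle z_i^j,s_i^j\rangle+\sum_{j=1}^J\big(W^j(L^j)^\top\big)_{ii}=\alpha_i+\sum_{j=1}^J\rho_j\big(P_j\Sigma_jP_j^\top\big)_{ii}.$$
Every term on the right is nonnegative, which proves item 4.

If $u_i=0$, all these terms vanish, so the $i$th row of each $P_j$ is zero. A unit vector in $\mathcal V_j$ has the form $v=R_j\zeta$ with $\|\zeta\|=1$, and then $W^jv=\rho_jP_j\zeta$. This proves item 5. ∎

For $i\in\mathcal G\setminus T$, choose $g_i:=-z_i\in\partial f_i(x)$. For $i\in T$, choose any $g_i\in\partial f_i(x)$. Monotonicity of $\partial f_i$ gives $\langle-z_i-g_i,u_i\rangle\ge0$. Together with item 4 and $\alpha_i\ge b_0\|u_i\|$, this yields
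$$0<\alpha_i\le\langle z_i,u_i\rangle\le-\langle g_i,u_i\rangle\qquad(i\in T).\tag{3}$$

**Lemma 2.** The number of displaced inliers satisfies
$$t\le4c^2\sum_{j=1}^J\frac{d_j}{b_j^2}+\frac k2 .\tag{4}$$

*Proof.* Let $\Pi_j$ be the orthogonal projection onto $\mathcal V_1+\dots+\mathcal V_j$, with $\Pi_0:=O$. Define
$$B:=\sum_{j=0}^Jb_j^2(I-\Pi_j)\succ O .$$
Since $u_i-s_i^j$ lies in the range of $\Pi_j$, we have $\|s_i^j\|\ge\|(I-\Pi_j)u_i\|$. Hence $\alpha_i^2\ge u_i^\top Bu_i$. By (3) and the Cauchy–Schwarz inequality, $g_i^\top B^{-1}g_i\ge1$ for every $i\in T$.

The projections are nested. On the range of $\Pi_j-\Pi_{j-1}$, which has dimension at most $d_j$, the matrix $B$ acts as the scalar $b_0^2+\dots+b_{j-1}^2\ge b_j^2/4$. On the range of $I-\Pi_J$, it acts as a scalar that is at least $b_J^2$. Thus $(\clubsuit)$ gives
$$t\le\sum_{i\in\mathcal G}g_i^\top B^{-1}g_i\le c^2\operatorname{tr}B^{-1}\le4c^2\sum_{j=1}^J\frac{d_j}{b_j^2}+\frac{nc^2}{b_J^2}.$$
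The last term equals $nk/4^J$, which is at most $k/2$. ∎

*Proof of Theorem 1.* Put $p':=m^{-1}\sum_{i\in\mathcal G}g_i\in\partial f_{\mathcal G}(x)$. The undisplaced inliers cancel, so
$$m(p'-p)=\sum_{i\in\mathcal B}z_i+\sum_{i\in T}(z_i+g_i).\tag{5}$$
Since $Z=Z^0+W^1$, items 2 and 3 give, for any index set $E$,
$$\Big\|\sum_{i\in E}z_i\Big\|\le|E|\,\frac c{\sqrt k}+2J\rho\sqrt{|E|}.\tag{6}$$
Also, $(\clubsuit)$ gives $\|\sum_{i\in T}g_i\|\le c\sqrt t$.

We first prove (b). For a unit vector $v\in\mathcal V_j$, items 3 and 5 imply
$$\rho_j=\|W^j_{\mathcal B\cup T}v\|\le\|Z^j_{\mathcal B\cup T}v\|+\rho_j-\rho .$$
Summing $\rho^2\le\|Z^j_{\mathcal B\cup T}v\|^2$ over an orthonormal basis of $\mathcal V_j$ gives $d_j\rho^2\le\|Z^j_{\mathcal B\cup T}\|_{\rm F}^2$. By item 2,
$$\sum_{j=1}^Jd_j/b_j^2\le(k+t)/\rho^2 .$$
With $\rho=4c$, inequality (4) becomes $t\le(k+t)/4+k/2$, so $t\le k$. Applying (6) to $E=\mathcal B\cup T$ in (5), we find
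$$m\|p'-p\|\le(2+8\sqrt2J+1)\,c\sqrt k\le15Jc\sqrt k .$$
This proves (b), since $c\sqrt k/m=\sigma\sqrt\varepsilon$.

We now prove (a). The additional point is that displaced inliers contribute less to the ranks than outliers do, by a factor of order $J$.

For $i\in T$, both $z_i$ and $g_i$ are multiples of $a_i$. By (3), $z_i=-\theta_ig_i$ with $0<\theta_i\le1$. Therefore
$$\|Z_T\|\le c .\tag{7}$$

Let $v\in\mathcal V_j$ be a unit vector. By item 5,
$$\rho_j^2=\|W^j_{\mathcal B}v\|^2+\|W^j_Tv\|^2\le\rho_j\|W^j_{\mathcal B}v\|+\|W^j_Tv\|^2 .$$
Item 3 gives $\|W^j_{\mathcal B}v\|\le\|Z^j_{\mathcal B}v\|+\rho_j-\rho$. Since $\rho_j\ge J\rho$, it follows that
$$\rho\le\|Z^j_{\mathcal B}v\|+\frac{\|W^j_Tv\|^2}{J\rho}.$$

Write $W^j=Z-Z^{<j}$, where $Z^{<j}:=\sum_{l<j}Z^l$. Using (7) and the inequality $r\le\rho/4+r^2/\rho$, we obtain
$$\rho\le\frac\rho4+\frac{\|Z^j_{\mathcal B}v\|^2}\rho+\frac{2c^2+2\|Z^{<j}_Tv\|^2}{J\rho}.$$
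For $\rho=\rho_{\rm lin}$, we have $2c^2/(J\rho)=\rho/16\le\rho/4$. Rearranging and summing over an orthonormal basis of $\mathcal V_j$ gives
$$d_j\le\frac{2\|Z^j_{\mathcal B}\|_{\rm F}^2}{\rho^2}+\frac{4\|Z^{<j}_T\|_{\rm F}^2}{J\rho^2}.\tag{8}$$

For each row, the Cauchy–Schwarz inequality and item 2 give
$$\sum_{j=1}^J\frac{\|z_i^{<j}\|^2}{b_j^2}\le\sum_{j=1}^J\Big(\sum_{l<j}2^{l-j}\frac{\|z_i^l\|}{b_l}\Big)^2\le\sum_{j=1}^J\sum_{l<j}2^{l-j}\frac{\|z_i^l\|^2}{b_l^2}\le1 .$$
Divide (8) by $b_j^2$ and sum over $j$:
$$\sum_{j=1}^J\frac{d_j}{b_j^2}\le\frac{2k}{\rho^2}+\frac{4t}{J\rho^2}=\frac{2Jk+4t}{32c^2}.$$
Inequality (4) now gives $t\le Jk/4+t/2+k/2$, so $t\le(J/2+1)k$.

Finally, apply (6) to $E=\mathcal B$, and use (7) for the rows in $T$. Then (5) yields
$$m\|p'-p\|\le c\sqrt k\Big(1+2\sqrt{32J}+2\sqrt{J/2+1}\Big)\le15c\sqrt{kJ}.\qquad∎$$

**Corollary 1.** In either case of Theorem 1, let $\Delta$ be the stated distance bound. Suppose that $(\clubsuit)$ holds throughout a convex set $\mathcal C$, with the same $\mathcal G$. Then $F-f_{\mathcal G}$ is $\Delta$-Lipschitz on $\mathcal C$. In particular, if $\hat x$ minimizes $F$ over $\mathcal C$, then
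$$f_{\mathcal G}(\hat x)-f_{\mathcal G}(x)\le\Delta\|\hat x-x\|\qquad(x\in\mathcal C).$$

*Proof.* Restricted to a segment, both functions are Lipschitz and differentiable almost everywhere. At such points, every subgradient gives the derivative along the segment. By Theorem 1, the two derivatives differ by at most $\Delta$. Integrating proves the first claim. The second follows from $F(\hat x)\le F(x)$. ∎

**Remark 2 (Other losses).** Part (a) uses the linear-model structure only to obtain (7). It therefore also holds if the bound in $(\clubsuit)$ is valid for subgradients taken at arbitrary, sample-dependent points. An example is multinomial logistic regression with a second-moment bound on the inputs.

**Remark 3 (Clean data).** Suppose that all $m$ losses have subgradients $g_i$ at $x$ whose matrix $G$ satisfies $\|G\|\le c$ and $\max_i\|g_i\|\le\sigma\sqrt{2n/\varepsilon}$. The decomposition $U=S^J+\sum_jL^j$ then gives $|\langle G,U\rangle|\le\Omega_\rho(U)$ for both choices of $\rho$. Hence $U=O$ is optimal in (1), and $m^{-1}\sum_ig_i\in\partial F(x)$. If these subgradients sum to zero, the ordinary empirical risk minimizer $x$ also minimizes the MOPE.

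### B. Primal-dual algorithm

Let $h$ be a proper, lower semicontinuous, convex regularizer. To minimize $F+h$, put $x_i:=x+u_i$, and collect $x$, the $x_i$, and the $L^j$ in one variable $\chi$. The problem becomes
$$\min_\chi\ \Theta(\chi)+\sum_{i=1}^m\|(\mathfrak L\chi)_i\|,\qquad\Theta(\chi):=mh(x)+\sum_if_i(x_i)+\sum_j\rho_j\|L^j\|_{\rm nuc},$$
where $(\mathfrak L\chi)_i:=(b_0s_i^0,\dots,b_Js_i^J)$ is linear in $\chi$.

**Algorithm 1.** Choose $\tau,\tau'>0$ with $\tau\tau'\|\mathfrak L\|^2<1$, and iterate
$$\chi^+=\operatorname{Prox}_{\tau\Theta}(\chi-\tau\mathfrak L^*\Lambda),\qquad\Lambda^+=\mathcal P\big(\Lambda+\tau'\mathfrak L(2\chi^+-\chi)\big),$$
where $\mathcal P$ projects each row onto the unit ball.

This is the method of [19], and it converges to a minimizer whenever one exists. An iteration evaluates the proximity operators of $h$ and the individual losses, and performs $J$ singular value shrinkages. Convergence does not depend on $(\clubsuit)$ or on the actual number of outliers.

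### C. Lower bounds

Fix $m,n,k,\sigma$. The lower bounds need only *hinge-type* losses $f_i(x)=\max\{0,\beta_i-a_i^\top x\}$, for outliers as well as inliers.

**Definition 3 (Bias of a penalty).** A penalty has *bias at most $\Delta$* if $F-f_{\mathcal G}$ is $\Delta$-Lipschitz on $\mathbb R^n$ for all hinge-type losses and every set $\mathcal G$ of $m-k$ indices with $\sum_{i\in\mathcal G}a_ia_i^\top\preceq m\sigma^2I$.

By Corollary 1, $\Omega_{\rho_{\rm lin}}$ has bias at most $15\sigma\sqrt{\varepsilon J}$.

The Lipschitz property can also be read as an estimation guarantee. It holds if and only if, for every $\lambda>0$ and $x_0$, adding $\frac\lambda2\|\cdot-x_0\|^2$ to $F$ and to $f_{\mathcal G}$ gives minimizers within $\Delta/\lambda$ of each other. One direction follows from strong convexity. Conversely, the bound on the minimizers says that the gradients of the two Moreau envelopes differ by at most $\Delta$, and we may let $\lambda\to\infty$.

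**Theorem 2 (Necessary bias).** There are absolute constants $c_0>0$ and $n_0$ with the following property. Let $n_0\le n\le k\le m/75$, and let $\Omega$ be a penalty with bias at most $\Delta$.

**(a)** We have $\Delta\ge c_0\,\sigma\min\big\{1,\sqrt{\varepsilon\log n/\log\log n}\big\}$.

**(b)** If $\Omega$ is separable, then $\Delta\ge c_0\,\sigma\min\{1,\sqrt\varepsilon\,n^{1/4}\}$.

For the proof, we may assume $\Delta\le\sigma/9$. Set
$$\kappa:=\max\Big\{1,\frac\Delta{\sigma\sqrt\varepsilon}\Big\},\qquad\Phi:=\kappa c\sqrt k\ge m\Delta,\qquad D:=\lceil36\kappa^2\rceil\le37\kappa^2 .$$
Then $(2D+1)k\le75\kappa^2k\le m$. Let
$$\Omega_\infty(U):=\lim_{\lambda\to\infty}\Omega(\lambda U)/\lambda\in[0,\infty]$$
be the recession function. It is sublinear and invariant under row sign changes. Write $e_1,\dots,e_n$ for the coordinate vectors.

**Lemma 3.** Let $\mathcal B$ be any set of $k$ rows.

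1. For every $x$, $\Omega_\infty(1_{\mathcal B}x^\top)\le\Phi\|x\|$. Consequently, $\Omega_\infty$ is a finite seminorm.
2. Let $Y$ vanish outside $\mathcal B$. Let $V$ have exactly $t\ge Dk$ nonzero rows, all outside $\mathcal B$, all of norm $\nu$, and all orthogonal to $e_n$. Then
$$\Omega_\infty(Y+V)\ge\Omega_\infty(Y)+\Phi\,\frac{\nu^2\sqrt t}{\|V\|}.\tag{9}$$

*Proof.* Let $Y$ vanish outside $\mathcal B$. Averaging a subgradient over sign changes of the other rows gives $Z\in\partial\Omega(Y)$ that also vanishes outside $\mathcal B$. Give the outliers the losses
$$f_i(w):=\max\{0,\langle z_i,y_i-w\rangle\},\qquad i\in\mathcal B .$$
For any nonnegative inlier losses,
$$mF(0)\ge\inf_U\big[\langle Z,Y-U\rangle+\Omega(U)\big]=\Omega(Y).\tag{10}$$

For item 1, take $Y=1_{\mathcal B}x^\top$ and zero inlier losses. The choice $U=O$ gives $mF(x)\le\Omega(O)$. Since $F$ is $\Delta$-Lipschitz, (10) implies
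$$\Omega(1_{\mathcal B}x^\top)\le\Omega(O)+\Phi\|x\| .$$
Scaling $x$ proves the inequality. Setting rows to zero does not increase $\Omega_\infty$, so it is finite on matrices with one nonzero row. By subadditivity, it is finite everywhere.

For item 2, put $\tau:=\nu^2\sqrt t/\|V\|$ and $x:=\tau e_n$. For the nonzero rows of $V$, take
$$f_i(w):=\max\{0,\langle g_i,w\rangle\},\qquad g_i:=\frac c{2\sqrt t}\Big(e_n-\frac\tau{\nu^2}v_i\Big),$$
and let the other inlier losses be zero. The matrix of the $g_i$ has norm at most
$$\frac c{2\sqrt t}\big(\sqrt t+\tau\|V\|/\nu^2\big)=c,$$
so Definition 3 applies. We have $f_{\mathcal G}(0)=0$ and $mf_{\mathcal G}(x)=c\tau\sqrt t/2\ge3\Phi\tau$.

At $x$, the displacement $U=Y-1_{\mathcal B}x^\top+V$ makes every loss vanish. Together with (10), this gives
$$\Omega(Y-1_{\mathcal B}x^\top+V)\ge mF(x)\ge mF(0)+3\Phi\tau-\Phi\tau\ge\Omega(Y)+2\Phi\tau .$$
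Scaling $Y$ and $V$ scales $\tau$ by the same factor, so the outer inequality also holds for $\Omega_\infty$. Item 1 and the triangle inequality give (9). ∎

*Proof of Theorem 2.* (a) We compare the penalty of random sign matrices of different widths. Choose $p$ rows, and $r$ of the first $n-1$ columns, uniformly at random. Fill their intersection with independent random signs, and put zeros elsewhere. Let $\Gamma(r,p)$ be the expected value of $\Omega_\infty$ on this matrix.

A matrix on $p\ge k$ rows is $p/k$ times the average of its restrictions to $k$ of those rows. Hence
$$\Gamma(r,p)\le(p/k)\,\Gamma(r,k).\tag{11}$$
Splitting into columns, and using sign symmetry and Lemma 3(1), we also have
$$\psi(r):=\frac{\Gamma(r,k)}{r\Phi}\in[0,1].$$

Put $q:=(12D)^2$. We claim that
$$n-1<q^{72D+1}.\tag{12}$$
Suppose not. Then $q\le k$, so $s:=\lceil Dk/q\rceil$ satisfies $Dk\le qs\le2Dk$. Fix $r$ with $qr\le n-1$, and note that $r\le s$.

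Choose uniformly at random disjoint row sets $\mathcal B,T_1,\dots,T_q$ of sizes $k,s,\dots,s$. This is possible because $(2D+1)k\le m$. Likewise, choose disjoint column sets $C_1,\dots,C_q\subset\{1,\dots,n-1\}$ of size $r$.

Let $Y$ have independent random signs on $\mathcal B\times\bigcup_lC_l$. Let $V$ contain the same independent $s\times r$ sign matrix $R$ in each block $T_l\times C_l$. All other entries of $Y$ and $V$ are zero.

The restriction of $Y+V$ to the columns $C_l$ has the distribution that defines $\Gamma(r,k+s)$. By subadditivity and (11),
$$\mathbb E\,\Omega_\infty(Y+V)\le q(1+s/k)\,\Gamma(r,k).$$

On the other hand, (9) applies with $t=qs$, $\nu^2=r$, and $\|V\|=\|R\|$. By (T2), $\mathbb E\|R\|\le3\sqrt s$. Jensen's inequality therefore gives
$$\mathbb E\,\Omega_\infty(Y+V)\ge\Gamma(qr,k)+\Phi r\sqrt q/3 .$$

Combine these bounds and divide by $qr\Phi$. Since $\psi(r)\le1$,
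$$\psi(r)-\psi(qr)\ge\frac1{3\sqrt q}-\frac sk\ge\frac1{36D}-\frac1{72D}=\frac1{72D}.$$
Summing over $r=1,q,\dots,q^{72D}$ shows that $\psi$ decreases by more than 1. This is impossible, so (12) holds.

By (12), $\log(n-1)<2(72D+1)\log(12D)$. Hence $D\ge c_1\log n/\log\log n$ for an absolute constant $c_1>0$ and all large $n$. For $n_0$ large enough, this forces $\kappa>1$. Then $\Delta^2=\kappa^2\sigma^2\varepsilon\ge D\sigma^2\varepsilon/37$, which proves (a).

(b) Here $\Omega_\infty(U)=\sum_i\omega_{i,\infty}(u_i)$. Averaging Lemma 3(1) over $\mathcal B$ gives
$$\frac1m\sum_i\omega_{i,\infty}(x)\le\frac{\Phi\|x\|}k .$$
Let $V$ have $t=Dk$ nonzero rows, taken as evenly as possible from $e_1,\dots,e_{n-1}$, and permute its rows at random. Then $\mathbb E\,\Omega_\infty(V)\le D\Phi$.

Since $\|V\|^2\le2t/(n-1)$, inequality (9) with $Y=O$ gives $\Omega_\infty(V)\ge\Phi\sqrt{(n-1)/2}$. Thus $D\ge\sqrt{(n-1)/2}$, and we conclude as in (a). ∎

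## IV. Concluding Remarks

Under a second-moment condition on the inliers, one data-independent matrix norm makes convex empirical risk minimization robust to corrupted samples while preserving convexity. For linear-model losses, the bias is $O(\sigma\sqrt{\varepsilon\log n})$. In the regime of Theorem 2, no sign-symmetric convex penalty improves this by more than order $\sqrt{\log\log n}$, unless the bound already exceeds the trivial level $\sigma$. Separable penalties incur the factor $n^{1/4}$.

The lower bounds concern penalties fixed before the data are seen. They do not apply to data-dependent preprocessing such as that of [10]. The upper bounds require $\sigma$ and $k$ as inputs, and we have not evaluated the method numerically. It remains open whether the factor $\sqrt{\log\log n}$ can be removed, and whether $\sqrt{\log n}$ is attainable for all convex losses under $(\clubsuit)$ alone.

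## Appendix: Proof of Proposition 1

In this proof, $a_i$ and $\xi_i$ denote the variables before corruption, and $A$ is the matrix of the $a_i$. Put
$$\eta:=\big(\sqrt n+\sqrt{2\log(3/\delta)}\big)/\sqrt m .$$
If $C$ is large enough, each of the following events has probability at least $1-\delta/3$.

1. $\|A\|\le2\sqrt m$.
2. $\|m^{-1}\sum_iH_\gamma'(\xi_i)a_i\|\le\eta$.
3. For every unit vector $v$, at least $m/5$ indices satisfy both $|\xi_i|\le\gamma/2$ and $1/2\le|a_i^\top v|\le2$.

Event 1 follows from (T2). For event 2, condition on the noise. Since $|H_\gamma'|\le1$, the vector is centered Gaussian with covariance at most $I/m$, and Gaussian concentration applies. For event 3, each index qualifies with probability greater than $1/4$. The sets involved are fixed Boolean combinations of four halfspaces and one fixed set, so their VC dimension is $O(n)$, and (T3) applies.

Assume that all three events occur, and let $\mathcal G$ be the set of unreplaced indices. By event 1, $(\clubsuit)$ holds everywhere with $\sigma=2$. By events 1 and 2,
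$$\|\nabla f_{\mathcal G}(x_\star)\|\le\eta+2\sqrt\varepsilon .$$

Fix a unit vector $v$ and $0<r\le\gamma/4$. We may assume $\varepsilon\le1/10$, so at least $m/10$ of the indices in event 3 belong to $\mathcal G$. Between $x_\star$ and $x_\star+rv$, their residuals stay in $[-\gamma,\gamma]$, where $H_\gamma$ has curvature $1/\gamma$. The other losses are convex. Therefore
$$\langle\nabla f_{\mathcal G}(x_\star+rv)-\nabla f_{\mathcal G}(x_\star),v\rangle\ge\frac r{40\gamma}.$$

By Theorem 1(a), every $p\in\partial F(x_\star+rv)$ satisfies
$$\langle p,v\rangle\ge\frac r{40\gamma}-\eta-32\sqrt{\varepsilon J}.$$
Set $r_0:=40\gamma(\eta+32\sqrt{\varepsilon J})$. For $C$ large enough, $r_0<\gamma/4$. Along every ray from $x_\star$, the convex function $F$ then has positive slope at distances in $(r_0,\gamma/4]$, and hence at all distances beyond $r_0$. Thus $F$ attains its minimum, and every minimizer lies within $r_0$ of $x_\star$. ∎
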